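\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\Cb{\overline{C}}
\def\qed{\hfill$\square$}

\begin{document}
\title{Wireless Network Simplification under Interference:\\ a Square-Root Law for the Gaussian Diamond Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source reaches a destination through $N$ full-duplex relays, all nodes have one antenna, and $J$ white Gaussian interferers are active. How close is the capacity to the cut-set bound $\Cb$, and how many relays does it take to come that close? In the interference-free diamond network the gap is at most $2\log N$. We show that a single interferer changes the answer. For $1\le J\le N$, among networks with $\Cb\le c$ whose destination hears no interference, the largest gap has order $\min\{N\log(J+1),\sqrt{c\log(J+1)}\}$, up to an additive $O(\log N)$. With arbitrarily correlated noises the largest gap is $\Theta(N\log N)$. The converse applies to all codes.

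The matching strategy is a network simplification. When the destination hears no interference, some $q(J+1)$ relays achieve $\frac{q}{q+1}\Cb-O(q\log(J+1)+\log N)$, and this fraction is tight. When the destination does hear interference, no positive fraction can be guaranteed: one interferer can make all $N$ relays indispensable.
\end{abstract}

\section{Introduction}

Consider a relay network that shares its band with transmitters it does not control. Their signals reach many relays at once, so the relay noises are correlated. It can then happen that no relay alone learns anything useful about the source, while a suitable combination of several observations is almost clean. We ask two questions. How much of the cut-set bound survives when such combinations must be formed by separate nodes? And how many nodes have to take part?

For the diamond network without interference, both questions have been answered. Nazaroglu, \"Ozg\"ur and Fragouli \cite{NOF} proved that $k$ relays retain a fraction $\frac{k}{k+1}$ of the cut-set bound $\Cb$, within $O(k+\log N)$ bits. They proposed this as a hybrid approximation of capacity, in which $k$ trades a multiplicative loss against an additive one. Chern and \"Ozg\"ur \cite{CO} then showed that the capacity $C$ is within $2\log N$ bits of $\Cb$. In that network, therefore, no such trade is needed.

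Our main result is that interference makes the trade unavoidable. Suppose that the relays hear $J\ge1$ white Gaussian interferers and that the destination hears none. We show that $q$ groups of $J+1$ relays achieve
\begin{equation}\label{eq:intro}
\frac{q}{q+1}\,\Cb-O\big(q\log(J+1)+\log N\big).
\end{equation}
The best choice of $q$ leaves a gap of order $\sqrt{\Cb\log(J+1)}+\log N$. We then construct networks in which \emph{every} code, using all the relays, loses order $\sqrt{\Cb\log(J+1)}$ bits. For $J\le N$ this square-root growth continues until the gap reaches order $N\log(J+1)$, and there it stops. Thus one interferer raises the worst gap from logarithmic to linear in $N$. Arbitrary noise correlation raises it to order $N\log N$, which exceeds the gap of any network with independent noises, whatever its topology.

The loss comes from carries. Let two relays hear the integers $S+x$ and $S$, where the interference $S$ is too large to forward. They can reduce their observations modulo $M$ and let the channel subtract:
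\begin{equation}\label{eq:carry}
\big((S+x)\bmod M\big)-(S\bmod M)=(x\bmod M)-M\cdot\text{carry}.
\end{equation}
The carry depends on $S$ and occupies signal space at the destination. When different digits of $x$ travel through different groups of relays, each group produces its own carries. Using fewer groups saves carries but incurs the multiplicative loss in \eqref{eq:intro}. Our converse turns this picture into a bound for arbitrary block codes, by applying the entropy power inequality to the graphs of the relay maps at many resolutions.

We also show that the fraction in \eqref{eq:intro} is tight, and that the assumption on the destination matters. If the destination hears even one interferer, there are networks of arbitrarily large capacity in which removing any one relay leaves a bounded capacity.

\section{Related Work and Positioning}

With independent noises, every single-antenna Gaussian relay network has a gap of $O(N)$ to the cut-set bound \cite{ADT,NNC}. This order is necessary for general topologies \cite{CourO,WO}, while the diamond network has a logarithmic gap \cite{CO,SWF}. The simplification question of \cite{NOF} has since been studied for routing in general networks \cite{ESF} and for half-duplex relays \cite{CEFT}, again with independent noises.

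For correlated noises, Zhou and Yu obtained a constant gap for one relay \cite{ZY1}, and showed that noisy network coding need not give a constant gap in a four-node chain \cite{ZY2}. Gomadam and Jafar \cite{GJ} optimized amplify-and-forward over parallel relays. The closest precedent is the work of Sanderovich, Peleg and Shamai \cite{SPS} on two interfered relays with separate digital links to the destination. They use lattices against the interference, and give a case where the cut-set bound is loose. Guo, Draper and Yu \cite{GDY} recently studied modulo quantization for relay and diamond channels with correlated noises and digital links. Our relays share one wireless channel. The gap is then bounded for each $N$, and we determine how it grows with $N$, $J$ and $\Cb$.

Our strategy combines known ideas: distributed computation of a linear function by modular reduction \cite{KM,KP}, addition over the air \cite{NG}, and delayed description of a channel state \cite{LS}. The relays are selected by the threshold argument of \cite{NOF} together with maximum-volume bases \cite{AK}. The converse borrows the submodularity of the entropy of sums \cite{Mad}, the use of entropy across scales \cite{Hoch}, and the conditionally independent copies of entropic sumset theory \cite{Tao}.

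\section{Model}

The source sends $X[t]$ and relay $i\in[N]=\{1,\dots,N\}$ sends $X_i[t]$. The received signals are
\begin{align*}
Y_i[t]&=h_iX[t]+a_i^TS[t]+Z_i[t],\\
Y_d[t]&=\sum_{i=1}^N g_iX_i[t]+V[t],\qquad V[t]=h_0X[t]+a_0^TS[t]+Z_d[t].
\end{align*}
The $J$ entries of the interference $S[t]$ and the noises $Z_i[t],Z_d[t]$ are i.i.d.\ $\mathcal{CN}(0,1)$, and no node is told their values. The coefficients are complex, fixed, and known everywhere. A direct link $h_0$ is allowed, although none of our examples uses one. Each transmitter has expected average power at most $1$, and $X_i[t]$ is a function of $Y_i[1],\dots,Y_i[t-1]$. Logarithms are binary.

Let $\nu=\log(1+\|a_0\|^2)$. We call the network \emph{shielded} if $\nu=0$. Any nonsingular covariance of the $N+1$ total noises is a multiple of the identity plus a positive semidefinite matrix of rank at most $N$. Hence $J=N$ covers arbitrary nonsingular correlation, after scaling.

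We write $C$ for the capacity, and $C_k$ for the largest capacity of a subnetwork with at most $k$ relays. The cut-set bound \cite{CT} is
\[
C\le\Cb=\sup\ \min_{T\subseteq[N]}I(X,X_{[N]\setminus T};Y_T,Y_d\mid X_T),
\]
where the supremum is over joint input laws that meet the power constraints.

\section{Main Results}

Let $\mathrm{gap}(N,J,c)$ be the supremum of $\Cb-C$ over shielded networks with $N$ relays, $J$ interferers and $\Cb\le c$.

\begin{theorem}\label{thm:gap}
There are absolute constants $c_1,c_2>0$ such that, for all $1\le J\le N$ and $c>0$,
\[
c_1M-c_2\log(2N)\ \le\ \mathrm{gap}(N,J,c)\ \le\ c_2M+c_2\log(2N),
\]
where $M=\min\{N\log(J+1),\sqrt{c\log(J+1)}\}$. If the restrictions on $\Cb$ and $\nu$ are both dropped, the same bounds hold with $M=N\log(J+1)$.
\end{theorem}

The upper bounds come from the following simplification theorem. Put
\[
G(q)=(8q+6)\log(5J+5)+4\log N .
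\]

\begin{theorem}\label{thm:simp}
In every network, for all integers $q\ge1$ and $k\ge q(J+1)$,
\begin{equation}\label{eq:simp}
C_k\ \ge\ \frac{q\,\Cb-\nu}{q+1}-G(q).
\end{equation}
Moreover, $C\ge\Cb-G(N)$.
\end{theorem}

\begin{theorem}\label{thm:tight}
Fix integers $J\ge1$, $A\ge0$ and $B\ge1$, and let $N=JA+(J+1)B$. There are networks indexed by $w$, with $\nu=Aw$, such that as $w\to\infty$,
\[
C=Bw+O(1),\qquad C_{N-1}\le(B-1)w+O(1).
\]
\end{theorem}

Taking $A=0$ and $B=q+1$ shows that the fraction of capacity guaranteed by $k$ relays in shielded networks, up to a gap independent of the gains, is exactly
\[
\frac{q}{q+1},\qquad q=\Big\lfloor\frac{k}{J+1}\Big\rfloor,
\]
whenever $N\ge(q+1)(J+1)$. Additional relays are given zero gains. Setting $J=0$ in this formula gives the fraction of \cite{NOF}. Taking $J=B=1$ gives, for every $N\ge2$, a network with one interferer in which all relays are indispensable. For $\nu>0$ we do not determine the exact trade-off between $k$ and the rate.

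Section~\ref{sec:cut} reduces the cut-set bound to a formula in $2\times2$ matrices. Section~\ref{sec:simp} proves Theorems~\ref{thm:simp} and~\ref{thm:tight}, and Section~\ref{sec:conv} proves Theorem~\ref{thm:gap}. The numerical constants have not been optimized.

\section{Approximating the Cut-Set Bound}\label{sec:cut}

For a positive definite $2\times2$ matrix $K$, define
\[
u(K)=-\log\det K,\qquad p(K)=u(K)+\log K_{22}.
\]
Since $2^{-p(K)}=\min_\alpha(1,\alpha)K(1,\alpha)^*$, both functions decrease in the semidefinite order.

Take $X\sim\mathcal{CN}(0,1)$ and $\xi=(X,V)^T$, and let $K(T)$ be the covariance of $\xi$ given $Y_T$. We abbreviate $p(K(T))$ and $u(K(T))$ to $p(T)$ and $u(T)$. Both increase with $T$, and
\[
p(T)=I(X;Y_T,V)\ge0,\qquad u(T)\le p(T),\qquad u(\emptyset)=-\nu .
\]
The middle inequality holds because $Z_d$ forces $K(T)_{22}\ge1$. With $b_i=\log|g_i|^2$ and $\max\emptyset=-\infty$, set
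\[
\omega=\min_{T\subseteq[N]}\max\Big\{p(T),\ u(T)+\max_{i\notin T}b_i\Big\}.
\]

\begin{lemma}\label{lem:cut}
$\omega\le\Cb\le\omega+2\log N+3$.
\end{lemma}

\textit{Proof:} Fix $T$ and let $U=\sum_{i\notin T}g_iX_i$. If $X\sim\mathcal{CN}(0,1)$ and $U\sim\mathcal{CN}(0,P)$ are independent, then
\begin{equation}\label{eq:cutval}
I(X,U;Y_T,V+U)=p(T)+\log\Big(1+\frac{P}{K(T)_{22}}\Big)=\log\big(2^{p(T)}+P\,2^{u(T)}\big).
\end{equation}
Independent Gaussian inputs give $P\ge\max_{i\notin T}|g_i|^2$, which proves the lower bound.

For arbitrary inputs, the second-moment matrix of $(X,U)$ is at most $2\,\mathrm{diag}(1,P)$, with $P=(\sum_{i\notin T}|g_i|)^2$. The cut value is at most $h(Y_T,V+U)$ minus the entropy of the total noises. The Gaussian maximum-entropy bound applies, and doubling a signal covariance of rank at most two adds at most two bits. So the cut value exceeds the right side of \eqref{eq:cutval} by at most $2$. Finally, $P\le N^2\max_{i\notin T}|g_i|^2$. \qed

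\section{Simplifying the Network to $q(J+1)$ Relays}\label{sec:simp}

The idea is to let a group of relays play the part of one relay in \cite{NOF}. As in \eqref{eq:carry}, a group can deliver some digits of its joint estimate of $\xi$, although no member knows that estimate. Strong groups send the leading digits and weaker groups refine them. The description of $X$ carries the message. The description of $V$ lets the destination clean its previous received symbol. We use two lemmas, the first of which is proved in Appendix~\ref{app:scheme}.

\begin{lemma}\label{lem:scheme}
Let $K_0\succeq K_1\succeq\dots\succeq K_q\succ0$, with $K_0\succeq K(\emptyset)$. Let $T_1,\dots,T_q$ be nonempty sets of at most $s$ relays each, with $K(T_j)\preceq K_j$. Put $\mu=\min_{j\in[q]}\,(u(K_{j-1})+\min_{i\in T_j}b_i)$. Then the subnetwork $T_1\cup\dots\cup T_q$ has capacity at least
\[
\min\{p(K_q),\mu\}-(8q+4)\log(5s).
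\]
\end{lemma}

\begin{lemma}\label{lem:basis}
Every nonempty $T\subseteq[N]$ has a nonempty subset $T'$ with $|T'|\le J+1$ and $K(T')\preceq\kappa K(T)$, where $\kappa=(J+1)N$.
\end{lemma}

\textit{Proof:} Let $r_i=(h_i,a_i^T)$. If all these rows vanish on $T$, any singleton works. Otherwise let $T'$ index a basis of their span that has maximum volume. By Cramer's rule, each $r_i$ with $i\in T$ has coefficients of modulus at most $1$ in this basis. Cauchy--Schwarz gives $\sum_Tr_i^*r_i\preceq\kappa\sum_{T'}r_i^*r_i$.

The covariance of $(X,S)$ given $Y_T$ is $(\mathbf I+\sum_Tr_i^*r_i)^{-1}$, so passing to $T'$ multiplies it by at most $\kappa$. The vector $\xi$ is a linear function of $(X,S)$ plus the independent vector $(0,Z_d)^T$, and the claim follows. \qed

\medskip
\textit{Proof of Theorem~\ref{thm:simp}:} Order the relays so that $b_1\ge\dots\ge b_N$. Let $\ell^*$ be the least $\ell\ge0$ with $p([\ell])\ge\omega$. It exists because $p([N])\ge\omega$. If $\ell^*=0$, the direct link achieves $\omega$ and both claims follow from Lemma~\ref{lem:cut}. Otherwise the definition of $\omega$ gives
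\begin{equation}\label{eq:prefix}
u([\ell-1])+b_\ell\ge\omega\qquad(1\le\ell\le\ell^*).
\end{equation}
Given $0=\ell_0<\ell_1\le\dots\le\ell_{q'}\le\ell^*$, choose $T_j\subseteq[\ell_j]$ by Lemma~\ref{lem:basis} and set $K_j=\kappa K([\ell_j])$. By Lemma~\ref{lem:scheme}, at most $q'(J+1)$ relays achieve
\begin{equation}\label{eq:chain}
\min\Big\{p([\ell_{q'}]),\ \min_{j\in[q']}\big(u([\ell_{j-1}])+b_{\ell_j}\big)\Big\}-2\log\kappa-(8q'+4)\log(5J+5).
\end{equation}
For $\ell_j=j$ and $q'=\ell^*$, the minimum is at least $\omega$. With Lemma~\ref{lem:cut} this gives $C\ge\Cb-G(N)$.

For \eqref{eq:simp}, put $\delta=(\omega+\nu)/(q+1)$, which is positive since $\omega>p(\emptyset)\ge0$. Let $\ell_j$ be the least $\ell$ such that $u([\ell])\ge j\delta-\nu$ or $\ell=\ell^*$. Let $q'$ be the first $j\le q$ with $\ell_j=\ell^*$, or $q$ if there is none. For $j\in[q']$ we have $\ell_j\ge1$, and \eqref{eq:prefix} gives
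\[
u([\ell_{j-1}])\ge(j-1)\delta-\nu,\qquad b_{\ell_j}\ge\omega-u([\ell_j-1])>\omega+\nu-j\delta .
\]
Also, either $p([\ell_{q'}])\ge\omega$, or $p([\ell_{q'}])\ge u([\ell_q])\ge q\delta-\nu=\omega-\delta$. Hence the minimum in \eqref{eq:chain} is at least $\omega-\delta=(q\omega-\nu)/(q+1)$. Lemma~\ref{lem:cut} completes the proof. \qed

\medskip
\textit{Proof of Theorem~\ref{thm:tight}:} Split $[N]$ into $A+B$ groups. The first $A$ have $J$ relays each and the others have $J+1$. Relay $i$ in group $j$ has
\[
r_i=(h_i,a_i^T)=2^{jw/2}\big(2^{-Aw/2},i,i^2,\dots,i^J\big),\qquad b_i=(A+B+1-j)w .
\]
Set $h_0=0$ and $a_0=(\sqrt{2^{Aw}-1},0,\dots,0)^T$.

Suppose that $T$ contains all of group $j$. Inverting a Vandermonde matrix estimates $S$ with mean squared error $O(2^{-jw})$. For $j\le A$ this treats the source term, whose power is at most $1$, as noise, and gives $K(T)_{22}=O(2^{(A-j)w})$. For $j>A$ it gives $K(T)_{22}=O(1)$, and also estimates $X$ with mean squared error $O(2^{(A-j)w})$. In both cases $u(T)\ge(j-A)w-O(1)$, and this also holds for $j=0$. Considering the first group not contained in $T$, we obtain $\omega\ge Bw-O(1)$. Conversely, $\omega\le p([N])\le I(X;Y_{[N]}|S)\le Bw+O(1)$. By Lemma~\ref{lem:cut} and Theorem~\ref{thm:simp}, $C=Bw+O(1)$.

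Now remove a relay from group $j$. Let $T$ consist of the remaining relays in groups $1,\dots,j$. The other remaining relays have $b_i\le(A+B-j)w$. We use the inequality $(Q^{-1})_{ll}\ge|\theta_l|^2/(\theta^*Q\theta)$ for $Q\succ0$, where $Q$ is an inverse conditional covariance of $(X,S)$. Products below run over the remaining relays of group $j$.

\emph{Case $j\le A$.} Here $p(T)\le I(X;Y_T|S)=O(1)$. Let $\theta=(0,\theta_1,\dots,\theta_J)^T$ list the coefficients of $x\prod(x-i)$, so $\theta_1\ne0$. Then $r_i\theta$ vanishes on the rest of group $j$, and $|r_i\theta|^2=O(2^{(j-1)w})$ on earlier groups. Hence $\log K(T)_{22}\ge(A-j+1)w-O(1)$, and $u(T)\le(j-1-A)w+O(1)$.

\emph{Case $j>A$.} Let $e_0\neq0,e_1,\dots,e_J$ be the coefficients of $\prod(x-i)$, and take $\theta=(e_0,2^{-Aw/2}e_1,\dots,2^{-Aw/2}e_J)^T$. Then $|r_i\theta|^2=O(2^{(j-1-A)w})$ on $T$, and $(0,a_0^T)\theta=O(1)$. Bounding the variance of $X$ given $(Y_T,V)$ gives $u(T)\le p(T)\le(j-1-A)w+O(1)$.

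In either case Lemma~\ref{lem:cut}, applied to the subnetwork, bounds its capacity by $(B-1)w+O(1)$. \qed

\section{A Square-Root Lower Bound on the Gap}\label{sec:conv}

Theorem~\ref{thm:gap} rests on the following converse.

\begin{proposition}\label{prop}
For each integer $L\ge1$ there are shielded networks with
\[
\Cb\le25L^2\log m,\qquad \Cb-C\ge(L/5-13)\log m
\]
of the following two kinds:
\begin{itemize}
\item[(a)] $2L$ relays and one interferer, where $m=2$;
\item[(b)] $L+m$ relays and $m$ interferers, for any integer $m\ge2$.
\end{itemize}
\end{proposition}

\textit{Proof of Theorem~\ref{thm:gap}:} For the upper bounds, use $C\ge\Cb-G(N)$, and use \eqref{eq:simp} with $q=\lceil\sqrt{c/\log(J+1)}\,\rceil$. For the lower bounds, use (a) if $J\le3$, and otherwise use (b) with $m=\lfloor J/2\rfloor$. In both cases $\frac13\log(J+1)\le\log m\le\log(J+1)$. Take
\[
L=\big\lfloor\min\{N/2,\sqrt{c/(25\log m)}\}\big\rfloor,
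\]
and add relays and interferers with zero gains. If $L=0$, the bound $\Cb-C\ge0$ suffices. Letting $c\to\infty$ gives the unrestricted lower bound. \qed

\begin{remark}
The trade-off in \eqref{eq:intro} is itself of optimal order, apart from the term $\log N$. Suppose that $C\ge(1-\epsilon)\Cb-G$ holds for all shielded networks with given $1\le J\le N$. If $L=\lfloor1/(250\epsilon)\rfloor$ lies in $[1,N/2]$, the same networks give $G\ge(L/10-13)\log m$. For small $\epsilon$, this is of order $\epsilon^{-1}\log(J+1)$.
\end{remark}

The rest of this section describes the networks and the tools shared by the two cases. Appendices~\ref{app:one} and~\ref{app:many} complete the proof.

\subsection{The Two Networks}

Set $r=10L$ and $\rho=m^r\ge2^{10L}$, and define
\[
P_\ell=\rho^{2(L+1-\ell)},\qquad t_\ell=\rho P_{\ell+1},\qquad \eta_\ell=\rho^{-(2L+3)\ell}.
\]
There is no direct link. Level $\ell\in[L]$ contains a relay with gain $\sqrt{P_\ell}$ to the destination, which hears
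\[
Y_\ell=S+\sqrt{\eta_\ell}\,(\rho^\ell X+Z_\ell).
\]
In (a), $S$ is the single interferer. Level $\ell$ has a second relay with the same gain, which hears $Y'_\ell=S+\sqrt{\eta_\ell}Z'_\ell$.

In (b), $S=S_1+\dots+S_m$ is the sum of the interferers. There are $m$ further relays, called helpers, each with gain $\sqrt{P_1}$. Helper $i$ hears $S_i$ in independent noise of variance $\eta_L/m$. In both cases, rescaling the observations gives unit noise variances.

Write $Y_d=U+Z_d$, let $U_\ell$ be the contribution of level $\ell$ to $U$, and let $U_{>\ell}=\sum_{j>\ell}U_j$. By the triangle inequality, $U_{>\ell}$ has power at most $16P_{\ell+1}$, and $U$ has power at most $4m^2P_1$. The cut $T=\emptyset$ therefore gives
\begin{equation}\label{eq:top}
\Cb\le\log(1+4m^2P_1)\le2L\log\rho+2\log m+2.1\le25L^2\log m .
\end{equation}

Here $u(T)=p(T)=I(X;Y_T)$. If $T$ omits a helper, its term in $\omega$ is at least $\log P_1=2L\log\rho$. Otherwise let $\ell$ be the first level not contained in $T$, with $\ell=L+1$ if there is none. Cancelling $S$ at level $\ell-1$ gives $p(T)\ge2(\ell-1)\log\rho-1$, a bound that is trivial for $\ell=1$. Hence $\Cb\ge\omega\ge2L\log\rho-1$.

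Fix any code of any length $n$. From now on signals are blocks in $\mathbb C^n$, and \emph{powers, entropies and mutual informations are divided by $n$}. Put
\[
\gamma=2L\log\rho-I(X;Y_d).
\]
By Fano's inequality, Proposition~\ref{prop} follows once we prove
\begin{equation}\label{eq:goal}
\gamma\ge(L/5-12)\log m .
\end{equation}

\subsection{Entropy at a Given Resolution}

Let $\zeta_t$ denote fresh white complex Gaussian noise of variance $t$. Define
\[
H_t(F|\Omega)=h(F+\zeta_t|\Omega)-h(\zeta_t)=I(F;F+\zeta_t|\Omega).
\]
This quantity is nonnegative and nonincreasing in $t$. It is at most $\log(1+P/t)$ if $F$ has power $P$, and it is unchanged when a function of $\Omega$ is added to $F$. We also use the following facts.
\begin{itemize}
\item[(H1)] Further conditioning on $\Omega'$ lowers $H_t(F|\Omega)$ by exactly $I(\Omega';F+\zeta_t|\Omega)$.
\item[(H2)] $H_{2t}(F\pm F'|\Omega)\le H_t(F|\Omega)+H_t(F'|\Omega)$, and $H_t(F|\Omega)\le H_{2t}(F|\Omega)+1$.
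\item[(H3)] For $t<t'$, further conditioning cannot increase $H_t(F|\Omega)-H_{t'}(F|\Omega)$.
\end{itemize}
The first part of (H2) is data processing from two separately noised observations. The second holds because adding independent noise increases $h$. The difference in (H3) is $h(F+\zeta_t\,|\,F+\zeta_t+\zeta_{t'-t},\Omega)$ plus a constant.

The next lemma says that a good code leaves little randomness in $U$ given $X$, and must use every level.

\begin{lemma}\label{lem:good}
(i) $H_1(U|X)\le\gamma+2\log m+2.1$.

(ii) Let $\ell\in[L]$, and let $(X,U,F,\Omega)$ be independent of $Z_d$. Suppose that $U-U_{>\ell}-F$ is a function of $\Omega$, and that $I(X;\Omega)\le2(\ell-1)\log\rho+2$. Then $H_{t_\ell}(F|\Omega)\ge\log\rho-\gamma-3$.
\end{lemma}

\textit{Proof:} For (i), use $I(X;Y_d)=H_1(U)-H_1(U|X)$ and the power bound in \eqref{eq:top}. For (ii), the chain rule gives
\[
I(X;Y_d)\le I(X;\Omega)+H_{t_\ell}(F|\Omega)+I(X;Y_d|\Omega,F+\zeta_{t_\ell}).
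\]
In the last term, $Y_d$ is known up to $U_{>\ell}-\zeta_{t_\ell}+Z_d$, whose power is at most $2t_\ell$. That term is thus at most $\log(2t_\ell)=(2L-2\ell+1)\log\rho+1$. \qed

\medskip
We need the entropy power inequality in Lieb's form \cite{Lieb}. With our normalization, it states that independent vectors $V_1,\dots,V_m\in\mathbb C^{dn}$ with finite second moments and finite entropies satisfy
\begin{equation}\label{eq:epi}
h\Big(\sum_iV_i\Big)\ge\frac1m\sum_ih(V_i)+d\log m .
\end{equation}
For $z=(t,\tau)$, write $\zeta_z=(\zeta_t,\zeta_\tau)$ with independent components. Pairs $z$ are compared coordinatewise, and $z<z'$ means strict inequality in both coordinates.

\begin{lemma}\label{lem:double}
Let $V_1,\dots,V_m\in\mathbb C^{2n}$ be independent, with finite second moments. Put
\[
e(z)=h\Big(\sum_iV_i+\zeta_z\Big),\qquad \bar e(z)=\frac1m\sum_ih(V_i+\zeta_z),\qquad D(z)=e(z)-\bar e(z),
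\]
and $\psi(z)=e(mz)-e(z)$. Whenever these entropies are finite:
\begin{itemize}
\item[(i)] $D(z)\ge D(z')\ge0$ for $z\le z'$;
\item[(ii)] $D(z)-D(z')\ge\psi(z')-\psi(z)$ for $z<z'$.
\end{itemize}
\end{lemma}

\textit{Proof:} Adding an independent vector increases entropy, so $D\ge0$. With $\zeta=\zeta_{z'-z}$, data processing gives, for each $i$,
\[
e(z')-e(z)=I\Big(\zeta;\sum_jV_j+\zeta_z+\zeta\Big)\le I(\zeta;V_i+\zeta_z+\zeta).
\]
The average of the right side over $i$ is $\bar e(z')-\bar e(z)$. This proves (i).

For (ii), let $V'_i=V_i+\zeta^{(i)}_z$ and $V''_i=V'_i+\zeta^{(i)}_{z'-z}$. The $V'_i$ are independent given all the $V''_i$. So \eqref{eq:epi} gives
\[
h\Big(\sum_iV'_i\,\Big|\,\sum_iV''_i\Big)\ge h\Big(\sum_iV'_i\,\Big|\,V''_1,\dots,V''_m\Big)\ge\frac1m\sum_ih(V'_i|V''_i)+2\log m .
\]
The left side equals $e(mz)-e(mz')+h(\zeta_{z'-z})+2\log m$. The right side equals $\bar e(z)-\bar e(z')+h(\zeta_{z'-z})+2\log m$. Rearranging gives (ii). \qed

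\section{Conclusions}

We determined the order of the worst gap between capacity and the cut-set bound in diamond networks with $1\le J\le N$ Gaussian interferers. When the destination is shielded, the gap follows a square-root law until it saturates at order $N\log(J+1)$, up to an additive $O(\log N)$. A simplified network attains this order, so the hybrid approximation proposed in \cite{NOF} reflects a real limit on communication under interference. When the destination hears the interference, simplification can fail entirely.

\appendices

\section{A Layered Relaying Strategy\\ \emph{(proof of Lemma~\ref{lem:scheme})}}\label{app:scheme}

Entropies in this appendix are not normalized. We may assume $\mu>-\infty$, and we write $u_j=u(K_j)$ and $p=p(K_q)$. The source symbols are i.i.d.\ $\mathcal{CN}(0,1)$.

We use one standard estimate. Suppose that, given $\Omega$, a variable $Q$ lies in a known coset of $M\mathbb Z[\mathrm i]$. If a function of $\Omega$ estimates $Q$ with mean squared error at most $\theta M^2$, then
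\begin{equation}\label{eq:disc}
H(Q|\Omega)\le\log\big(\pi e(\theta+1/6)\big).
\end{equation}
To see this, add noise uniform on a centered square of side $M$ and apply the Gaussian maximum-entropy bound.

\emph{Quantization.} Choose invertible matrices $B_j$ with $B_jK_jB_j^*=\mathbf I$ and $B_jK_{j-1}B_j^*=\mathrm{diag}(\lambda_{j1},\lambda_{j2})$. Then $\lambda_{jc}\ge1$ and $\lambda_{j1}\lambda_{j2}=2^{u_j-u_{j-1}}$.

The vector $B_j\mathbb E[\xi|Y_{T_j}]$ is a sum of terms, each depending on one $Y_i$. Relay $i\in T_j$ rounds its term to a nearest point $Q_{ji}\in\mathbb Z[\mathrm i]^2$. Let $Q_j=\sum_{i\in T_j}Q_{ji}$. Each coordinate of $Q_j-B_j\xi$ has second moment at most $(1+s/\sqrt2)^2\le3s^2$. Therefore $\tilde\xi_j=B_j^{-1}Q_j$ satisfies
\begin{equation}\label{eq:err}
\mathbb E(\tilde\xi_j-\xi)(\tilde\xi_j-\xi)^*\preceq6s^2K_j .
\end{equation}
This also holds for $\tilde\xi_0=0$. It follows that coordinate $c$ of $Q_j-B_j\tilde\xi_{j-1}$ has second moment at most $s^2(\sqrt3+\sqrt{6\lambda_{jc}})^2\le18s^2\lambda_{jc}$.

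\emph{Transmission.} Let $M_{jc}=\lceil\sqrt{\lambda_{jc}}\,\rceil\le2\sqrt{\lambda_{jc}}$. Use a mixed-radix system whose positions $(j,c)$ are in lexicographic order, with $(1,1)$ most significant. Position $(j,c)$ has radix $sM_{jc}$. Real and imaginary parts are treated separately.

Relay $i$ forms the Gaussian integer $W_i$ whose digit at $(j,c)$ is $(Q_{ji})_c\bmod M_{jc}$ if $i\in T_j$, and $0$ otherwise. No position overflows in $W=\sum_iW_i$. Thus $W$ determines every $(Q_j)_c$ modulo $M_{jc}$. Applying \eqref{eq:disc} for $j=1,\dots,q$ in turn gives
\begin{equation}\label{eq:h1}
H(Q_q|W)\le2q\log(156s^2).
\end{equation}

If $T_j$ is the first set containing $i$, then $|W_i|^2\le2(2s)^{4q}2^{u_q-u_{j-1}}$. Put $\Delta^2=2^{\mu-u_q}/(2(2s)^{4q})$. Then $X_i[t]=\Delta W_i[t-1]/g_i$ has modulus at most $1$, and
\[
Y_d[t]=\Delta W[t-1]+V[t].
\]
By \eqref{eq:err}, the pair $(Y_d[t],Q_q[t])$ estimates $W[t-1]$ with mean squared error at most $6s^2(K_q)_{22}/\Delta^2=12s^2(2s)^{4q}2^{p-\mu}$. Hence
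\begin{equation}\label{eq:h2}
H(W[t-1]\mid Y_d[t],Q_q[t])\le\log\big(103s^2(2s)^{4q}\big)+(p-\mu)^+ .
\end{equation}

\emph{Rate.} Work in frames of $n$ symbols, with $W[0]=0$. Let $\Omega$ consist of $W[1],\dots,W[n-1]$ and $Q_q[1],\dots,Q_q[n]$. Apply the chain rule backwards in time. It bounds $H(\Omega|Y_d^n)$ by the finite constant $H(Q_q[n])$ plus $n$ times the sum of the right sides of \eqref{eq:h1} and \eqref{eq:h2}.

The pair $(\Omega,Y_d^n)$ determines every $(V[t],Q_q[t])$. Estimate $X$ by $(\tilde\xi_q)_1+\alpha((\tilde\xi_q)_2-V)$ with the best $\alpha$. By \eqref{eq:err} the mean squared error is at most $6s^22^{-p}$, so $I(X;V,Q_q)\ge p-\log(6s^2)$. Since $I(X^n;Y_d^n)\ge I(X^n;Y_d^n,\Omega)-H(\Omega|Y_d^n)$, we obtain
\[
\liminf_{n\to\infty}\tfrac1nI(X^n;Y_d^n)\ge\min\{p,\mu\}-\log(618s^4)-2q\log(624s^4)\ge\min\{p,\mu\}-(8q+4)\log(5s).
\]
Successive frames are uses of a memoryless channel. The channel coding theorem with a power constraint finishes the proof. \qed

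\section{One Interferer\\ \emph{(proof of Proposition~\ref{prop}(a))}}\label{app:one}

We show that each level must pay, either through carries at the destination or through entropy missing from the source signal. Here $m=2$ and $\log\rho=r$. We may assume $L\ge2$, since the claimed gap is negative for $L=1$. Put $\epsilon=\log(1+32/\rho)$, so that $L\epsilon\le1/20$.

\emph{Step 1: the total cost of carries.} Let $\tilde S_\ell=S+\zeta_{\eta_{\ell-1}/\rho}$, and define $\phi_\ell=H_{t_\ell}(U_\ell|X,\tilde S_\ell)$. Write $Y_{<\ell}$ for all observations at levels before $\ell$, and set $\Omega_\ell=(X,\tilde S_\ell,Y_{<\ell})$.

Given $(X,S)$, the observations $Y_{<\ell}$ are independent of $(U_\ell,\tilde S_\ell)$. Also $I(S;Y_{<\ell}|X,\tilde S_\ell)\le\log(1+4/\rho)\le\epsilon$. Given $\Omega_\ell$, the signal $U$ is known up to $U_{>\ell-1}$, and the power bounds give $H_{t_j/2}(U_{>j})\le\epsilon$ for every $j$. Thus (H1)--(H3) yield
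\begin{align*}
\phi_\ell&\le H_{t_\ell}(U_\ell|\Omega_\ell)+\epsilon\le H_{t_\ell/2}(U|\Omega_\ell)+2\epsilon\\
&\le H_{t_\ell/2}(U|\Omega_\ell)-H_{t_{\ell-1}/2}(U|\Omega_\ell)+3\epsilon\\
&\le H_{t_\ell/2}(U|X)-H_{t_{\ell-1}/2}(U|X)+3\epsilon .
\end{align*}
Since $t_L/2\ge1$, summing and using Lemma~\ref{lem:good}(i) gives
\begin{equation}\label{eq:phi}
0\le\sum_{\ell=1}^L\phi_\ell\le\gamma+5 .
\end{equation}

\emph{Step 2: the total entropy missing from the source.} Let $\chi(\sigma)=h(X+\zeta_\sigma)$, which increases with $\sigma$. Define $\delta_\ell=\chi(2\rho^{4-2\ell})-\chi(2\rho^{-2\ell})$.

Given $S$, the relay observations amount to one observation of $X$ with noise variance $\sigma\in[\rho^{-2L}/2,\rho^{-2L}]$. So $I(X;Y_d)\le\chi(\sigma)-\log(\pi e\sigma)$, which implies $\chi(2\rho^{-2L})\ge\log(\pi e)-\gamma-1$. Also $\chi(2)\le\log(3\pi e)$. Telescoping gives
\begin{equation}\label{eq:delta}
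\sum_{\ell=2}^L\delta_\ell\le2\big(\chi(2)-\chi(2\rho^{-2L})\big)\le2\gamma+6 .
\end{equation}

\emph{Step 3: two copies of one level.} Fix $\ell\ge2$, and drop this index from $Y,Y',Z,Z',\tilde S$. Let $F=f(Y')$ be the second relay's contribution to $U_\ell$. Put
\[
E=(X,Z,Z'),\qquad W=(Y-Y')/\sqrt{\eta_\ell}=\rho^\ell X+Z-Z',\qquad \Xi=(\tilde S,Y).
\]
The vector $E$ is independent of $(S,\tilde S)$. Given $\tilde S$, the interference is white Gaussian with variance at least $\eta_{\ell-1}/(2\rho)$. The maximum-entropy bound shows that $h(Y|\tilde S)$ and $h(Y'|\tilde S)$ both lie between $h(S|\tilde S)$ and $h(S|\tilde S)+\epsilon$. In particular,
\begin{equation}\label{eq:weak}
I(E;\Xi)=I(E;Y|\tilde S)\le\epsilon .
\end{equation}

Take two copies of $(E,Y')$ that are conditionally independent given $\Xi$, and mark them by superscripts. Let $\Delta F=F^{(1)}-F^{(2)}$ and $\Delta W=W^{(1)}-W^{(2)}$. Define
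\[
\Phi(t,\tau)=H_t(\Delta F\mid\Delta W+\zeta_\tau,\Xi),\qquad\Psi(t,\tau)=H_t(F\mid W+\zeta_\tau,\Xi).
\]
The copies share $Y$, so $\Delta F=U_\ell^{(1)}-U_\ell^{(2)}$. By (H2), $H_{2t_\ell}(\Delta F|E^{(1)},E^{(2)},\tilde S)\le2\phi_\ell$.

On the other hand, $\Delta F$ is a function of $(Y'^{(1)},\Delta W)$, and $\Delta W$ is a function of $(E^{(1)},E^{(2)})$. By (H1), conditioning on $\Delta W$ in place of $(E^{(1)},E^{(2)})$ costs at most
\[
I(E^{(1)},E^{(2)};Y'^{(1)}|\tilde S)=h(Y'|\tilde S)-h(Y|\tilde S)+I(E^{(1)},E^{(2)};Y|\tilde S)\le3\epsilon .
\]
The equality holds because $Y-Y'^{(1)}$ is a function of $E^{(1)}$. The inequality uses conditional independence and \eqref{eq:weak}. Conditioning further on $Y$, we obtain
\begin{equation}\label{eq:a1}
\Phi(t,0)\le2\phi_\ell+3\epsilon\qquad(t\ge2t_\ell).
\end{equation}

Apply Lemma~\ref{lem:double}(i), conditionally on $\Xi$, to $(F^{(1)},W^{(1)})$ and $-(F^{(2)},W^{(2)})$. Expand $D(t,\tau)\le D(t,0)$ by the chain rule, and use $\Psi(t,0)\ge0$ and $h(\Delta W|\Xi)\le h(\Delta W+\zeta_\tau|\Xi)$. For $\tau\le\rho^3$ this gives
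\begin{equation}\label{eq:a2}
\Phi(t,\tau)-\Psi(t,\tau)\le\Phi(t,0)+h(W+\zeta_\tau|\Xi)-h(W|\Xi)\le\Phi(t,0)+\delta_\ell+\epsilon .
\end{equation}
The last step uses \eqref{eq:weak} and $2+\tau\le2\rho^4$.

Next condition on $\Xi$ and on separately noised versions of $W^{(1)}$ and $W^{(2)}$, each with noise variance $\tau$. The two copies of $F$ remain independent, so \eqref{eq:epi} gives
\begin{equation}\label{eq:a3}
\Phi(2t,2\tau)\ge\Psi(t,\tau).
\end{equation}
By \eqref{eq:a1}--\eqref{eq:a3}, we have $\Phi(t,\tau)-\Phi(2t,2\tau)\le2\phi_\ell+\delta_\ell+4\epsilon$ at each point $(t,\tau)=2^i(t_\ell,\rho^2)$, $1\le i\le r$. Sum these inequalities. The final term $\Phi(2P_\ell,2\rho^3)$ is at most $2$, because $\Delta F$ has power at most $4P_\ell$. Using \eqref{eq:a3} once more,
\begin{equation}\label{eq:a4}
r(2\phi_\ell+\delta_\ell+4\epsilon)\ge\Psi(t_\ell,\rho^2)-2 .
\end{equation}

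\emph{Step 4: the level must be used.} Let $\Omega=(\Xi,Y_{<\ell},W+\zeta_{\rho^2})$ and $S^*=S+\sqrt{\eta_\ell}\rho^\ell X$. Then $\Omega$ is a function of $(Z,Z')$ and of
\[
S^*,\qquad\tilde S-S^*,\qquad (Y'_j-S^*)_{j<\ell},\qquad (Y_j-S^*)_{j<\ell},\qquad\rho^\ell X+\zeta_{\rho^2}.
\]
These are observations of $X$ in independent Gaussian noises, and they are independent of $(Z,Z')$. The first three entries have total SNR at most $1$. The last two have total SNR at most $\sum_{1\le j<\ell}\rho^{2j}+\rho^{2\ell-2}$. Hence $I(X;\Omega)\le2(\ell-1)\log\rho+2$. Lemma~\ref{lem:good}(ii) gives $\Psi(t_\ell,\rho^2)\ge H_{t_\ell}(F|\Omega)\ge r-\gamma-3$.

Insert this in \eqref{eq:a4}, divide by $r=10L$, and sum over $2\le\ell\le L$. By \eqref{eq:phi} and \eqref{eq:delta},
\[
2(\gamma+5)+(2\gamma+6)+\tfrac15\ \ge\ L-1-\tfrac1{10}(\gamma+5).
\]
Therefore $\gamma\ge L/5-5$, which implies \eqref{eq:goal}. \qed

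\section{Many Interferers\\ \emph{(proof of Proposition~\ref{prop}(b))}}\label{app:many}

Let $F_i$ be the contribution of helper $i$ to $U$, and let $F=\sum_iF_i$. The pairs $V_i=(F_i,S_i)$ are independent of each other and of $(X,Z_1,\dots,Z_L)$. We apply Lemma~\ref{lem:double} to them, and show that $D$ gains almost $\log m$ at every level unless $\gamma$ is large. Put
\[
\Phi(t,\tau)=H_t(F|S+\zeta_\tau),\qquad\beta=\gamma+2\log m+8 .
\]
For $z=(t,\tau)$, the chain rule gives $e(z)=\log(\pi e(m+\tau))+\log(\pi et)+\Phi(z)$ and $\bar e(z)\ge\log(\pi e(1+\tau))+\log(\pi et)$. Consequently
\begin{gather}
D(z)\le\Phi(z)+\log m,\label{eq:b0}\\
0\le\psi(z)-\log m+\Phi(z)-\Phi(mz)\le\log(1+\tau).\label{eq:b1}
\end{gather}

\emph{Step 1: an upper bound on $\Phi$.} Let $0\le\ell\le L$, $t\ge P_{\ell+1}$ and $\Omega=(X,Y_1,\dots,Y_\ell)$. As far as $F$ is concerned, $\Omega$ amounts to an observation of $S$ with noise variance at least $\eta_\ell/2$, or to no observation if $\ell=0$. Given $\Omega$, the signal $F$ equals $U-U_{>\ell}$ up to a known vector. So for $\tau\le\eta_\ell/2$, (H2) and Lemma~\ref{lem:good}(i) give
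\begin{equation}\label{eq:b2}
0\le\Phi(t,\tau)\le H_t(F|\Omega)\le1+H_1(U|X)+\log17\le\beta .
\end{equation}

\emph{Step 2: a lower bound on $\Phi$.} Let $\ell\in[L]$, $\Omega=(Y_1,\dots,Y_\ell)$ and $S^*=S+\sqrt{\eta_\ell}\rho^\ell X$. Then $\Omega$ is a function of $Z_\ell$, $S^*$ and $(Y_j-S^*)_{j<\ell}$. These observe $X$ in independent Gaussian noises, with total SNR at most $1+\sum_{1\le j<\ell}\rho^{2j}$. Lemma~\ref{lem:good}(ii) therefore applies, and gives $H_{t_\ell}(F|Y_\ell)\ge\log\rho-\gamma-3$.

Write $Y_\ell=S+W$. The vector $W$ is independent of $(F,S)$, and its power is at most $\tau_\ell=\eta_{\ell-1}/\rho^2$. By (H1) and data processing,
\[
H_{t_\ell}(F|Y_\ell)\le H_{t_\ell}(F|S+W+\zeta_{\tau_\ell})\le\Phi(t_\ell,\tau_\ell)+I(W;W+\zeta_{\tau_\ell})\le\Phi(t_\ell,\tau_\ell)+1 .
\]
Hence
\begin{equation}\label{eq:b3}
\Phi(t_\ell,\tau_\ell)\ge\log\rho-\beta .
\end{equation}

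\emph{Step 3: a chain of resolutions.} For $0\le\ell\le L$, consider the $r$ points $z=m^i(P_{\ell+1},\eta_\ell/\rho)$, $0\le i<r$. The differences $\Phi(z)-\Phi(mz)$ telescope, and their sum is at most $\beta$ by \eqref{eq:b2}. By \eqref{eq:b1}, one of these points, $y_\ell$, satisfies
\[
\psi(y_\ell)\ge\log m-\beta/r .
\]
For $\ell\in[L]$, consider instead the points $z=m^i(t_\ell,\tau_\ell)$, $0\le i<r$. Since $m^r(t_\ell,\tau_\ell)=(P_\ell,\eta_{\ell-1}/\rho)$, the differences now sum to at least $r\log m-2\beta$, by \eqref{eq:b2} and \eqref{eq:b3}. All these points have $\tau\le1/\rho$. So one of them, $x_\ell$, satisfies
\[
\psi(x_\ell)\le2\beta/r+\log(1+1/\rho)\le2\beta/r+1/L .
\]

By construction, $y_0>x_1>y_1>\dots>x_L>y_L$. The two parts of Lemma~\ref{lem:double} give
\[
D(y_\ell)\ge D(x_\ell)\ge D(y_{\ell-1})+\log m-3\beta/r-1/L .
\]
Also $D(y_0)\ge0$, while $D(y_L)\le\beta+\log m$ by \eqref{eq:b0} and \eqref{eq:b2}. Summing over $\ell$ and using $r=10L$ yields $1.3\beta\ge(L-1)\log m-1$. Thus $\gamma\ge(3L/4-3)\log m-9$, which implies \eqref{eq:goal}. \qed

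\end{document}
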